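# The troublesome kernel revisited: short proofs of the no free lunch theorems for inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottschling, Antun, Hansen and Adcock showed that a Lipschitz neural network that is accurate on a finite training set hallucinates on uncountably many model classes, although on each class an algorithm can produce networks that do not. Their proof builds the classes with a singular value decomposition and then decodes the images in them. We give a proof that needs neither step. The images are taken from an open set defined by three inequalities, and the algorithm chooses between two fixed networks. All constants are retained, and the conclusion is stronger: the hallucinated detail carries no unknown phase, and one algorithm serves every class. We also give short proofs of the companion theorems on instability, random noise and optimal maps, with sharper bounds in the last two cases.

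**Keywords:** inverse problems, deep learning, hallucinations, instability, optimal recovery

**Mathematics Subject Classification:** 65R32, 94A08, 68T05

## 1 Introduction

Two very different images can have almost the same measurements. A method that reconstructs one of them accurately must then either mistake the other for it or react violently to a small change in the data. In the first case it *hallucinates*, and in the second it is *unstable*.

### 1.1 Hallucinations and no free lunches

This dichotomy is developed in *The troublesome kernel* [4]. Its first no free lunch theorem [4, Thm. 4.3] says that accuracy on a finite training set cannot exclude hallucinations on the surrounding model class. This is so even when the class can be recovered accurately by a finite algorithm. The failure therefore lies with the trained network.

### 1.2 This paper: an open set in place of a construction

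The paper [4] announces five main results. We take [4, Thm. 4.3] as the principal one, and our main contribution is its proof in §5.1.

That theorem asks for many bad images, but does not require the algorithm to tell them apart. If they all lie within the permitted error of one point, a constant network recovers them all. It is thus enough to find one bad image and to observe that being bad is an open condition.

We also prove the other results of [4, §4]. No result of [4] is used. A few statements there need a convention or a tacit hypothesis in order to be true. We identify these as they arise and justify them in the appendix.

## 2 Overview of the paper

### 2.1 Problem outline

An image $x$ in a *model class* $\mathcal M_1\subset\mathbb C^N$ is observed through $y=Ax+e$, where $A\in\mathbb C^{m\times N}$ and $e$ is noise. A *reconstruction map* $\Psi$ estimates $x$ by $\Psi(y)$. We ask what follows from knowing only that $\Psi$ is accurate on a few images.

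### 2.2 Summary of main results

**Main result 2.1 (Avoidable hallucinations – Theorem A).** Given a nearly invisible detail, a Lipschitz network that is accurate on a finite training set adds this detail to every image in some open set. An algorithm with two possible outputs is accurate on both sets.

**Main result 2.2 (Instability, also under random noise – Theorems B and C).** A continuous map that separates two images with nearby measurements is unstable and hallucinates, with positive probability under noise of positive density. For subsampled unitary measurements, the Gaussian variance that maximizes the probability bound is $O(1/m)$.

**Main result 2.3 (Training need not give optimal maps – Theorem D).** If the Lipschitz constant is too small to invert $A$, then accuracy on one suitable image already prevents optimality.

### 2.3 Related work

The only earlier proof of Theorem A's counterpart that we know is the one in [4]. We keep three of its ideas: shifting a training image by the detail, testing whether the input is a training measurement, and using constant networks. Extending strict inequalities by continuity is also used in [4], for the instability theorems.

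Iagaru, Gottschling, Hansen and Garnier [6] characterize detail transfer for nonlinear forward maps, thereby extending [4, Thm. 4.1]. Evangelista, Loli Piccolomini, Morotti and Nagy [3] obtain an accuracy-stability trade-off for injective matrices from the triangle inequality and a least singular vector. The comparison of two antipodal images in Theorem D is a classical device of optimal recovery [2, 7]. A general lower bound by pairs of indistinguishable images appears in [5, Thm. 3.4].

## 3 Preliminaries

We use the definitions of [4]. Fix arbitrary norms $\|\cdot\|$ on $\mathbb C^N$ and $\|\cdot\|_Y$ on $\mathbb C^m$. Closed balls are written $\mathcal B(\cdot,r)$, the kernel of $A$ is $\mathcal N(A)$, and $Z^\epsilon$ is the open $\epsilon$-neighbourhood of a set $Z$. Put

$$
L^\epsilon(\Psi,y)=\sup_{0<\|h\|_Y\le\epsilon}\frac{\|\Psi(y+h)-\Psi(y)\|}{\|h\|_Y}.
$$

A *family of neural networks* is a set

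$$
\mathcal{NN}=\{W\Phi(\cdot)+b:\ W\in\mathbb C^{N\times n},\ b\in\mathbb C^N,\ \Phi\in\mathcal F\},
$$

where $\mathcal F$ is a nonempty collection of maps $\mathbb C^m\to\mathbb C^n$. Taking $W=0$ shows that it contains every constant map. An *algorithm* is a Blum–Shub–Smale machine [1]. As in [4], it may store finitely many constants that depend on the data of the theorem, and it returns a network by returning its parameters.

Finally, $G$ denotes a standard complex Gaussian vector in $\mathbb C^m$, so that $\mathbb E\|G\|_{\ell^2}^2=m$. For $\sigma>0$, the vector $\xi+\sigma G$ has density $(\pi\sigma^2)^{-m}\exp(-\|t-\xi\|_{\ell^2}^2/\sigma^2)$.

## 4 Main results

This section contains the statements and compares them with [4]. The proofs follow in §5.

### 4.1 No free lunch I: avoidable hallucinations fill an open set

**Theorem A.** *Let $A\ne0$, let $\mathcal T\subset\mathbb C^N$ be finite and nonempty, and let $\delta,L>0$. Suppose that $\Psi\in\mathcal{NN}$ is $L$-Lipschitz and*

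$$
\max_{x\in\mathcal T}\|\Psi(Ax)-x\|\le\delta .
$$

*Let $\|Ax_{\rm Det}\|_Y\le\delta/(4L)$ and $\epsilon\ge\delta/(2L)$. Then there are a nonempty open set $V\subset\mathbb C^N\setminus\mathcal T$ and an algorithm $\Gamma:\mathbb C^m\to\mathcal{NN}$ with the following property. For every finite or countably infinite $S\subset V$, the class $\mathcal M_1=\mathcal T\cup S$ satisfies $A\mathcal M_1\subset(A\mathcal T)^\epsilon$, and both of the following hold.*

(i) ($\Psi$ hallucinates in distribution.) *Every distribution $\mathcal D$ on $\mathcal M_1$ with $\mathbb P_{X\sim\mathcal D}(X\in\mathcal T)\le q$ satisfies*

$$
\mathbb P_{X\sim\mathcal D}\big(\|\Psi(AX)-(X+x_{\rm Det})\|\le2\delta\big)\ge1-q .
$$

(ii) ($\Gamma$ does not hallucinate.) *For every $x\in\mathcal M_1$, the network $\Phi_{Ax}=\Gamma(Ax)$ satisfies $\|\Phi_{Ax}(Ax)-x\|\le\delta$.*

Since $V$ is uncountable, we obtain uncountably many finite classes and uncountably many countably infinite ones. So Theorem A contains [4, Thm. 4.3]. That theorem allows $\Gamma$ to depend on the class, and has $\lambda x_{\rm Det}$ in (i), with a phase $\lambda$ depending on $X$. The hypothesis $A\neq0$ is absent from its statement but is used in its proof, and it is necessary (§A.1).

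**Remark 4.1 (What has been removed).** The two proofs compare as follows.

| Task | Proof in [4] | Proof in §5.1 |
|---|---|---|
| Move off a training measurement | An auxiliary vector, sized using the least nonzero singular value and two norm equivalence constants | Delete finitely many translates of $\mathcal N(A)$ |
| Obtain many classes | An orbit under the phases $e^{n\mathrm i}$, rebuilt for each size of that vector | Take subsets of an open set |
| Establish the hallucination | Estimates along the orbit, using a singular value decomposition | One estimate at one point |
| Recover the added images | Search for a nonzero coordinate, divide to find the phase, rebuild the image | Return a fixed constant |

The algorithm in [4] is designed to reconstruct the added images exactly, which its theorem does not require. Giving this up is what eliminates the decoding.

**Remark 4.2 (Detail transfer).** For completeness we recall [4, Thm. 4.1] with its original one-line argument. If $\Psi$ is $L$-Lipschitz, recovers $x+x_{\rm Det}$ to within $\delta$, and $\|Ax_{\rm Det}\|_Y,\|e\|_Y\le\delta$, then

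$$
\|\Psi(Ax+e)-(x+x_{\rm Det})\|\le L\|e-Ax_{\rm Det}\|_Y+\delta\le(1+2L)\delta .
$$

Every family $\mathcal{NN}$ contains such a map, namely the constant $x+x_{\rm Det}$.

### 4.2 No free lunch II: separating nearby measurements causes instability

**Theorem B.** *Let $\Psi:\mathbb C^m\to\mathbb C^N$ be continuous, and suppose that $x,x',x''\in\mathbb C^N$ and $\eta>0$ satisfy*

$$
\|\Psi(Ax)-x\|<\eta,\qquad\|\Psi(Ax')-x''\|<\eta,\qquad\|A(x'-x)\|_Y\le\eta .
$$

*Put $e=A(x'-x)$ and $z=x''-x$. There is an $r>0$ for which the following hold.*

(i) (Instability.) *$L^\epsilon(\Psi,\tilde y)\ge(\|z\|-2\eta)/\eta$ for all $\epsilon\ge\eta$ and $\tilde y\in\mathcal B(Ax,r)$.*

(ii) (Hallucination.) *For all $\tilde x\in\mathcal B(x,r)$, $\tilde e\in\mathcal B(e,r)$ and $\tilde z\in\mathcal B(z,r)$,*

$$
\|\Psi(A\tilde x+\tilde e)-(\tilde x+\tilde z)\|\le\eta,\qquad
\|\Psi(A\tilde x+\tilde e)-\Psi(A\tilde x)\|\ge\|z\|-2\eta. \tag{4.1}
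$$

(iii) (Neither is rare.) *If $E$ has a strictly positive density, then with positive probability (4.1) holds for $\tilde e=E$ and all these $\tilde x,\tilde z$. For $E=e+\sigma G$, this probability tends to $1$ as $\sigma\to0$.*

This combines [4, Thms. 4.5 and 4.6]. Their original proofs are already short. We only merge them into one application of continuity and dispense with the Gaussian integral, and we claim no new idea here.

### 4.3 The worst variance is small

**Theorem C.** *Let both norms be Euclidean and let $AA^*=I$, as holds for a subsampled unitary matrix. Let $\delta,\eta>0$, and let $\Psi$ be continuous with $\|\Psi(Ax)-x\|<\eta$. Suppose that $\mathcal Z\subset\mathbb C^N$ contains, for each $u\in\mathcal B(x',\delta)$, a point $x''$ with $\|\Psi(Au)-x''\|<\eta$. For $\xi\in\mathbb C^m$ and $\sigma\ge0$, put*

$$
E=\xi+\sigma G,\quad B=\mathcal B(Ax'-Ax,\delta),\quad p(\sigma)=\mathbb P(E\in B),\quad g=\|Ax'-Ax-\xi\|.
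$$

(i) *We have* $\mathbb P\big(\|\Psi(Ax+E)-\Psi(Ax)\|\ge\inf_{x''\in\mathcal Z}\|x-x''\|-2\eta\big)\ge p(\sigma)$.

(ii) *The function $p$ has a maximizer $\sigma_0$. If $g\le\delta$, then $\sigma_0=0$. If $g>\delta$, every maximizer satisfies*

$$
\frac{g-\delta}{\sqrt m}\le\sigma_0\le\frac{g+\delta}{\sqrt m}.
$$

(iii) *If $g<\delta$, then $p(\sigma)\ge1-m\sigma^2/(\delta-g)^2$.*

For fixed $g$ and $\delta$, it follows that $\sigma_0\to0$ as $m\to\infty$. If $g<\delta$, the probability in (i) tends to $1$ for $\sigma\le\sigma_0$, and indeed for every $\sigma=o(m^{-1/2})$. This is [4, Thm. 4.7] with rates and without its hypothesis $\|Ax'-Ax\|>\delta$. The value $\sigma=0$ has to be admitted for that theorem to hold (§A.2).

### 4.4 Two antipodal images obstruct optimality

Here $\Psi:A\mathcal M_1\rightrightarrows\mathbb C^N$ may be multivalued, with nonempty bounded values. Lipschitz continuity refers to the Hausdorff distance $d^H$. Write

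$$
\operatorname{err}_\Psi(x)=d^H(\Psi(Ax),\{x\}),\qquad
c_{\rm opt}=\inf_\Psi\sup_{x\in\mathcal M_1}\operatorname{err}_\Psi(x).
$$

A map is *optimal* if it attains this infimum. A family of maps is *approximately optimal* if its worst-case errors approach it.

**Theorem D.** *Let the unit vector $v$ attain $s=\min_{\|u\|=1}\|Au\|_Y$, and let $\{v,-v\}\subset\mathcal M_1\subset\mathcal B(0,1)$. Let $\Psi$ be $L$-Lipschitz, and suppose that $0\le\delta<\kappa:=1-Ls$.*

(i) (Accuracy at $v$ prevents optimality.) *If $\operatorname{err}_\Psi(v)\le\delta$, then $\operatorname{err}_\Psi(-v)\ge c_{\rm opt}+\kappa-\delta$.*

(ii) (Accuracy everywhere is impossible.) *We have $\sup_{x\in\mathcal M_1}\operatorname{err}_\Psi(x)>\delta$.*

For Euclidean norms $s\le\sigma_{\min}(A)$, so the hypothesis $\delta<(1-L\sigma_{\min}(A))/4$ of [4, Thm. 4.10] implies $\delta<\kappa/4$. We thus gain a factor of four. For other norms, $\sigma_{\min}(A)$ has to be replaced by a quantity adapted to them, such as $s$ (§A.3).

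To recover the counting assertions of that theorem, fix $K\in\{2,\dots,\infty\}$. For its part (i), take $\mathcal M_1$ countably infinite and train on any of its infinitely many $K$-element subsets containing $v$. For finite $K$, one may instead take $|\mathcal M_1|=K+1$ and train on $\mathcal M_1\setminus\{-v\}$. For its part (ii), take $|\mathcal M_1|=K$. Each case gives uncountably many classes, because every $e^{\mathrm i\theta}v$ can serve as $v$ and countably many countable sets cannot cover a circle.

When $\delta<\kappa/4$, the gap in (i) exceeds $3\kappa/4$. This excludes approximately optimal families for each fixed $L$, and for all $L$ together if $\mathcal N(A)\ne\{0\}$. The remaining case is treated in §A.4.

## 5 Proofs of the main results

### 5.1 Proof of Theorem A

Fix $x_0\in\mathcal T$ and put $c=x_0-x_{\rm Det}$. Let $U$ be the open set of all $x$ such that

$$
\|\Psi(Ax)-(x+x_{\rm Det})\|<2\delta,\qquad\|Ax-Ax_0\|_Y<\epsilon,\qquad\|x-c\|<\delta. \tag{5.1}
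$$

It contains $c$, because $\|Ax_{\rm Det}\|_Y<\epsilon$ and

$$
\|\Psi(Ac)-x_0\|\le L\|Ax_{\rm Det}\|_Y+\|\Psi(Ax_0)-x_0\|\le\tfrac54\delta .
$$

Let $V=\{x\in U:Ax\notin A\mathcal T\}$. Since $A\ne0$, we have removed finitely many translates of a proper subspace, which form a closed set of measure zero. Hence $V$ is open and nonempty. Define

$$
\Gamma(y)=\begin{cases}\Psi&\text{if }y\in A\mathcal T,\\ \text{the constant network }c&\text{otherwise.}\end{cases}
$$

This is an algorithm, as it only compares $y$ with finitely many stored vectors.

Now let $\mathcal M_1=\mathcal T\cup S$ with $S\subset V$. The first inequality in (5.1) holds on $S$, which has probability at least $1-q$. This is (i). The second gives $A\mathcal M_1\subset(A\mathcal T)^\epsilon$. The third gives (ii) on $S$, where $\Gamma$ returns $c$. On $\mathcal T$ it returns $\Psi$, and (ii) holds by hypothesis. ∎

### 5.2 Proofs of Theorems B and C

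*Proof of Theorem B.* The strict inequalities

$$
\|\Psi(\tilde y+\tilde e)-w\|<\eta,\qquad\|\Psi(\tilde y+\tilde e)-\Psi(\tilde y)\|>\|z\|-2\eta
$$

hold at $(\tilde y,\tilde e,w)=(Ax,e,x'')$, the first by hypothesis and the second by the triangle inequality. By continuity, they persist when each variable moves by at most some $\rho>0$. Choose $0<r\le\rho/2$ with $A\mathcal B(x,r)\subset\mathcal B(Ax,\rho)$.

Setting $\tilde y=A\tilde x$ and $w=\tilde x+\tilde z$ gives (ii). Part (i) is trivial if $\|z\|\le2\eta$. Otherwise, the second inequality with $\tilde e=e$ forces $e\neq0$, and we divide it by $\|e\|_Y\le\eta\le\epsilon$. For (iii), apply (ii) on the event $E\in\mathcal B(e,r)$. This event has positive probability, which for $E=e+\sigma G$ equals $\mathbb P(\|G\|_Y\le r/\sigma)\to1$. ∎

*Proof of Theorem C.* (i) We argue as in [4]. If $t\in B$, then $u=x'+A^*(t-Ax'+Ax)$ lies in $\mathcal B(x',\delta)$ and $Au=Ax+t$. So $\Psi(Ax+t)$ is within $\eta$ of a point of $\mathcal Z$, and the triangle inequality gives the claim.

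(ii) If $g\le\delta$, then $p(0)=1>p(\sigma)$ for all $\sigma>0$. Let $g>\delta$, so that $p(0)=0$. Each $t\in B$ has distance $\rho\in[g-\delta,g+\delta]$ from $\xi$. The logarithm of the density of $E$ at $t$ has $\sigma$-derivative $2(\rho^2-m\sigma^2)/\sigma^3$. Hence $p$ is strictly increasing up to $(g-\delta)/\sqrt m$ and strictly decreasing from $(g+\delta)/\sqrt m$ on. By continuity, it attains its maximum between these points.

(iii) If $E\notin B$, then $\|\sigma G\|>\delta-g$. Apply Markov's inequality to $\|\sigma G\|^2$. ∎

### 5.3 Proof of Theorem D

The triangle inequality for $d^H$ gives

$$
2=\|v-(-v)\|\le\operatorname{err}_\Psi(v)+2Ls+\operatorname{err}_\Psi(-v).
$$

The two errors therefore sum to at least $2\kappa>2\delta$, which proves (ii). Part (i) follows too, once we know that $c_{\rm opt}\le\kappa$. If $s=0$, the zero map shows that $c_{\rm opt}\le1=\kappa$. If $s>0$, then $A$ is injective and $c_{\rm opt}=0$. ∎

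## 6 Conclusions and prospects

The first no free lunch theorem rests on one image, a training image with the detail subtracted. Continuity supplies the uncountably many model classes, and their concentration near that image supplies the algorithm.

The proof also shows a limitation that it shares with [4]: the model class is chosen after the training set and the detail. For a class prescribed by an application, the relevant quantity is the probability it gives to sets such as $V$. Estimating this requires information about the images that the present hypotheses do not provide.

## Appendix A. On the hypotheses and conventions

### A.1 Theorem A needs $A\ne0$

Let $A=0$, $\mathcal T=\{0\}$, $\Psi(0)=0$ and $\|x_{\rm Det}\|>4\delta$. Suppose that $\mathcal M_1\supset\mathcal T$ contains some $x\ne0$. Conclusion (ii) puts both $x$ and $0$ within $\delta$ of $\Phi_0(0)$, so $\|x\|\le2\delta$. Conclusion (i) for the point mass at $x$, even with a phase $\lambda$ allowed, gives $\|x+\lambda x_{\rm Det}\|\le2\delta$. Together these give $\|x_{\rm Det}\|\le4\delta$, a contradiction.

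### A.2 Theorem C needs $\sigma=0$

If $g\le\delta$, the ball $B-\xi$ contains the origin. The balls $(B-\xi)/\sigma$ are then nested, and their volume grows as $\sigma$ decreases. So $p(\sigma)=\mathbb P(G\in(B-\xi)/\sigma)$ is strictly decreasing and has no maximizer in $(0,\infty)$.

### A.3 Singular values and general norms

Let $A=I$, let $\|\cdot\|$ be Euclidean, and let $\|\cdot\|_Y=2\|\cdot\|$. The identity map has $L\sigma_{\min}(A)=1/2$ and is exact on every class. Thus [4, Thm. 4.10] cannot hold for arbitrary norms with the usual singular value.

### A.4 Varying the Lipschitz constant

Suppose that $A$ is injective, and that the claim in [4, Thm. 4.10(i)] about approximately optimal families is read with $L$ varying within the family. It still follows from Theorem D. Put both $v$ and $-v$ among the $K\geq2$ training images, and then no map meets the hypotheses.

Under this reading, the claim cannot in general hold other than vacuously. Let $A=I$ with Euclidean norms, and suppose that some $\Psi$ has Lipschitz constant $L<1$ and training error at most $\delta<(1-L)/4$. For $0<a\le1$, the map $\Psi_a(y)=(1-a)y+a\Psi(y)$ is Lipschitz with constant $L_a=1-a(1-L)$. Its training error is at most $a\delta<(1-L_a)/4$, so it also meets the hypotheses. Its worst-case error on $\mathcal M_1\subset\mathcal B(0,1)$ tends to $0$ with $a$, so these maps form an approximately optimal family.
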